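\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\def\qed{\hfill$\diamond$}
\begin{document}

\title{A short proof of the ergodic decomposition of asymptotically
mean stationary random sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A short proof is given of Sch\"onhuth's theorem that an asymptotically
mean stationary (AMS) probability measure on a standard space is a
mixture of ergodic AMS measures. The underlying transformation is only
assumed to be measurable, so one-sided and two-sided sources are both
covered. A single Radon--Nikodym derivative yields a formula for the
stationary means of the components, and Birkhoff's theorem verifies the
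formula. Neither Krengel's stochastic ergodic theorem nor convergence
in total variation is needed, and the decomposition of stationary
sources is obtained along the way instead of being assumed.

\medskip\noindent
{\bf Keywords.} Asymptotic mean stationarity, Birkhoff's theorem,
ergodic decomposition, standard space.
\end{abstract}

\section{Introduction}
\label{sec.intro}

The aim of this paper is to show that the ergodic decomposition of
asymptotically mean stationary (AMS) sources with values in standard
spaces follows quickly from three textbook results: the Radon--Nikodym
theorem, Birkhoff's theorem and the existence of regular conditional
probabilities.

For stationary measures, the decomposition into ergodic components goes
back to von Neumann \cite{vonNeumann}. Gray and Davisson \cite{Gray74}
made it a working tool of information theory, where it serves to remove
ergodicity assumptions from coding theorems. The wider class of AMS
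measures appears in the work of Dowker \cite{Dowker51} and Rechard
\cite{Rechard56}, and its theory was developed by Gray and Kieffer
\cite{Gray80}. It consists of exactly those measures under which the
time averages of every bounded measurable function converge almost
surely.

A two-sided AMS source has a density with respect to its stationary
mean, and its decomposition reduces to the stationary one
\cite{Gray84}. A one-sided AMS source may be singular with respect to
its stationary mean. This case was left open in \cite{Gray84} and was
settled by Sch\"onhuth \cite{Schoenhuth08}, whose proof is the only
earlier one that we know of. Starting from the stationary
decomposition, he constructs a positive $L_1$-contraction for the
source and another for each component, and applies Krengel's stochastic
ergodic theorem to all of them. He then matches the limits of the
resulting sequences of densities and concludes with a criterion for
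convergence in total variation.

We replace these sequences by one density, that of the stationary mean
with respect to a weighted sum of the shifts of the source. Almost
every orbit visits the set where this density is positive. This is a
statement about a single event, so it passes to almost every component
without effort. We show that it forces the component to have the same
invariant null sets as an explicit stationary measure, and Birkhoff's
theorem does the rest.

\begin{remark}
The contribution lies in this shortcut; the ingredients have
precedents. From \cite{Schoenhuth08} we take the choice of the
components as conditional probabilities, the geometric mixture of the
shifts (which there includes the stationary mean as a further summand),
and the idea that a density also serves as a density between
conditional measures. For nonsingular group actions, compare
\cite[Lemma~4.2]{AB26}. Lemma~\ref{l.density} below is a variant of
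classical facts about invariant densities (cf.\ \cite{Gray80,Krengel}).
Transferring Birkhoff's theorem by way of invariant null sets is an
argument found in \cite{Gray80}, and testing ergodicity on a countable
field is the usual device in the stationary case \cite{Gray88}.
\end{remark}

Section~\ref{sec.results} fixes the notation and states the theorem
together with the one lemma on which it rests. Section~\ref{sec.prelim}
quotes the tools that are valid on every measurable space, and
section~\ref{sec.lemma} proves the lemma. Standard spaces enter in
section~\ref{sec.prelim2}. The theorem is proved, in three steps, in
section~\ref{sec.proof}, and section~\ref{sec.discussion} records some
by-products. Appendix~\ref{app.uniform}, which the proof does not use,
gives a short argument for the second result of \cite{Schoenhuth08},
uniform convergence to the stationary mean.

\section{Basic Notations and Statement of Results}
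\label{sec.results}

Throughout, $T$ is a measurable map of a measurable space
$(\Omega,\cB)$ into itself. The events $I$ with $T^{-1}I=I$ are called
\emph{invariant} and form a $\sigma$-algebra $\cI$. A probability
measure $P$ is \emph{stationary} if $P\circ T^{-1}=P$, and
\emph{ergodic} if it takes only the values $0$ and $1$ on $\cI$. It is
\emph{AMS} if, for some measure $\bar P$,
\begin{equation}\label{eq.ams}
\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}P(T^{-t}B)=\bar P(B)
\qquad\text{for all }B\in\cB .
\end{equation}
By (\ref{eq.ams}), the \emph{stationary mean} $\bar P$ is a stationary
probability measure that agrees with $P$ on $\cI$. Random sources are
the special case in which $T$ is the left shift on $A^{\mathbb N}$ or
$A^{\mathbb Z}$. These sequence spaces are standard (see
section~\ref{sec.prelim2}) whenever the alphabet $A$ is.

The result to be proved is Theorem~1 of \cite{Schoenhuth08}.

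\begin{theorem}\label{t.main}
Suppose that $(\Omega,\cB)$ is standard, that $T:\Omega\to\Omega$ is
measurable and that the probability measure $P$ is AMS. Then there are
a set $E\in\cI$ with $P(E)=1$ and ergodic AMS probability measures
$P_\omega$, $\omega\in E$, such that:
\begin{enumerate}
\item[(a)] $P_\omega=P_{T\omega}$ for every $\omega\in E$;
\item[(b)] $P(B)=\int P_\omega(B)\,dP(\omega)$ for every $B\in\cB$;
\item[(c)] for every $f\in L_1(P)$, the function
$\omega\mapsto\int f\,dP_\omega$ belongs to $L_1(P)$, and
\[
\int f\,dP=\int\Big(\int f\,dP_\omega\Big)\,dP(\omega).
\]
\end{enumerate}
\end{theorem}

For measurable $f:\Omega\to[0,\infty]$ we write
\[
Sf:=\sum_{t\ge0}2^{-t-1}\,f\circ T^t .
\]
The following lemma expresses the stationary mean as an integral with
respect to $P$ itself. It holds on any measurable space.

\begin{lemma}\label{l.density}
If $P$ is AMS, then there is a measurable $h:\Omega\to[0,\infty)$ with
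\[
\bar P(B)=\int S(h\ind_B)\,dP\quad\text{for all }B\in\cB,
\qquad\text{and}\qquad P(Sh=0)=0 .
\]
\end{lemma}

\section{Preliminaries}
\label{sec.prelim}

\subsection{Measures and Densities}

We use three basic facts about finite measures; see \cite{Halmos}.
\begin{description}
\item[(M1)] (Radon--Nikodym) If $\nu\ll\mu$, that is, if every
$\mu$-null event is $\nu$-null, then there is a measurable
$h:\Omega\to[0,\infty)$ with $\nu(B)=\int_B h\,d\mu$ for all $B\in\cB$.
\item[(M2)] Two finite measures that agree on a field agree on the
$\sigma$-algebra it generates.
\item[(M3)] Two nonnegative $\cI$-measurable functions that have the
same finite $\mu$-integral over every $I\in\cI$ are equal $\mu$-a.e.
\end{description}

\subsection{Birkhoff's Theorem}

For $B\in\cB$ put
\[
A_n\ind_B:=\frac1n\sum_{t=0}^{n-1}\ind_B\circ T^t
\qquad\text{and}\qquad
r_B:=\limsup_{n\to\infty}A_n\ind_B .
\]
We have $|(A_n\ind_B)\circ T-A_n\ind_B|\le1/n$ everywhere. Hence
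$r_B\circ T=r_B$, so that $r_B$ is $\cI$-measurable. For the same
reason, the set on which $A_n\ind_B$ converges to a given constant is
invariant. The ergodic theorem is needed for indicator functions only.

\begin{theorem}[Birkhoff; see \cite{Krengel}]\label{t.birkhoff}
Let $\mu$ be a stationary probability measure and $B\in\cB$. Then
$A_n\ind_B\to r_B$ $\mu$-a.e., and $\int_I r_B\,d\mu=\mu(B\cap I)$ for
all $I\in\cI$. If $\mu$ is also ergodic, then $r_B=\mu(B)$ $\mu$-a.e.
\end{theorem}

\section{Proof of Lemma \ref{l.density}}
\label{sec.lemma}

Consider the probability measure
\begin{equation}\label{eq.Q}
Q:=\sum_{t\ge0}2^{-t-1}\,P\circ T^{-t},
\end{equation}
for which $\int f\,dQ=\int Sf\,dP$ whenever $f\ge0$ is measurable. If
$Q(B)=0$, then $P(T^{-t}B)=0$ for all $t$, and $\bar P(B)=0$ by
(\ref{eq.ams}). So (M1) provides a density $h$ of $\bar P$ with respect
to $Q$, and
\[
\bar P(B)=\int h\ind_B\,dQ=\int S(h\ind_B)\,dP .
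\]
The set $Z:=\{h=0\}$ is $\bar P$-null, and $\{Sh=0\}\subset T^{-t}Z$
for every $t\ge0$. Therefore
\[
P(Sh=0)\le\frac1n\sum_{t=0}^{n-1}P(T^{-t}Z)
\;\underset{n\to\infty}{\longrightarrow}\;\bar P(Z)=0,
\]
which proves the lemma.\qed

\section{Preliminaries II}
\label{sec.prelim2}

The space $(\Omega,\cB)$ is \emph{standard} if $\cB$ is generated by a
countable field $\cF$ on which every finitely additive probability is
countably additive. Polish spaces with their Borel sets are examples.
Apart from the countable generating field $\cF$, we use only the
existence of regular conditional probabilities, which we state for the
$\sigma$-algebra $\cI$.

\begin{theorem}[see \cite{Gray88,Partha}]\label{t.rcp}
For every probability measure $P$ on a standard space there are
probability measures $P_\omega$, $\omega\in\Omega$, with the following
property. For each measurable $f:\Omega\to[0,\infty]$, the function
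$\omega\mapsto\int f\,dP_\omega$ is $\cI$-measurable and
\begin{equation}\label{eq.rcp}
\int_I\Big(\int f\,dP_\omega\Big)\,dP(\omega)=\int_I f\,dP
\qquad\text{for all }I\in\cI .
\end{equation}
\end{theorem}

For indicator functions this is the definition of a regular conditional
probability, and the general case follows by monotone convergence. No
dynamics is involved: the statement holds with any
sub-$\sigma$-algebra in place of $\cI$.

\section{Proof of Theorem \ref{t.main}}
\label{sec.proof}

Let $P$ be as in theorem~\ref{t.main}. Fix $h$ as in
lemma~\ref{l.density}, and $\cF$ and $(P_\omega)$ as in
section~\ref{sec.prelim2}.

\subsection{The Proof Strategy}

Properties (a)--(c) are immediate. For $B\in\cB$, the set
$\{x:P_x(B)=P_\omega(B)\}$ is invariant and contains $\omega$, so it
contains $T\omega$. This is (a). Equation (\ref{eq.rcp}) with
$I=\Omega$ gives (b) when applied to $\ind_B$. Applied to the positive
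and negative parts of an integrable $f$, it shows that
$\int f\,dP_\omega$ exists for $P$-almost all $\omega$ and satisfies
(c).

The task is thus to find an invariant set $E$ of full measure on which
$P_\omega$ is ergodic and AMS. In step~1 we write down a candidate
$\mu_\omega$ for the stationary mean of $P_\omega$. In step~2 we define
$E$ by countably many equations. In step~3 we fix $\omega\in E$ and
apply Birkhoff's theorem to $\mu_\omega$.

\subsection{Step 1}

Replace $P$ by $P_\omega$ in the formula of lemma~\ref{l.density},
keeping the same $h$:
\begin{equation}\label{eq.mu}
\mu_\omega(B):=\int S(h\ind_B)\,dP_\omega .
\end{equation}
This is a measure in $B$ by monotone convergence, and it is
$\cI$-measurable in $\omega$. For $I\in\cI$ we have
$\ind_I\circ T^t=\ind_I$, and so $S(h\ind_{B\cap I})=\ind_I\,S(h\ind_B)$.
Taking $B=\Omega$ gives
\begin{equation}\label{eq.inv}
\mu_\omega(I)=\int_I Sh\,dP_\omega
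\qquad\text{for all }\omega\in\Omega,\ I\in\cI .
\end{equation}
The same identity, combined with (\ref{eq.rcp}) and
lemma~\ref{l.density}, gives
\begin{equation}\label{eq.mix}
\int_I\mu_\omega(B)\,dP(\omega)=\int_I S(h\ind_B)\,dP=\bar P(B\cap I)
\qquad\text{for all }B\in\cB,\ I\in\cI .
\end{equation}

\subsection{Step 2}

Let $E$ be the set of all $\omega$ that satisfy
\begin{description}
\item[(E1)] $P_\omega(Sh=0)=0$;
\item[(E2)] $\mu_\omega(\Omega)=1$, and
$\mu_\omega(T^{-1}F)=\mu_\omega(F)$ for all $F\in\cF$;
\item[(E3)] $\int (r_F)^k\,dP_\omega=r_F(\omega)^k$ for $k=1,2$ and all
$F\in\cF$.
\end{description}
These are countably many equations between $\cI$-measurable functions
of $\omega$, so $E\in\cI$. In each equation, the two sides have the
same finite $P$-integral over every $I\in\cI$. For (E1) this follows
from (\ref{eq.rcp}) and $P(Sh=0)=0$. For (E2) it follows from
(\ref{eq.mix}), because
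\[
\bar P(I)=P(I)\qquad\text{and}\qquad
\bar P(T^{-1}F\cap I)=\bar P(T^{-1}(F\cap I))=\bar P(F\cap I).
\]
For (E3) it is (\ref{eq.rcp}) itself. By (M3), each equation holds
$P$-a.e., and hence $P(E)=1$.

\subsection{Step 3}

Fix $\omega\in E$. By (E2) and (M2), $\mu_\omega$ is a stationary
probability measure. By (E1), the integrand in (\ref{eq.inv}) is
positive $P_\omega$-a.e., so that
\begin{equation}\label{eq.null}
\mu_\omega(I)=0\iff P_\omega(I)=0\qquad\text{for every }I\in\cI .
\end{equation}

\paragraph{$P_\omega$ is ergodic.}
Let $F\in\cF$ and $c:=r_F(\omega)$. By (E3),
$\int(r_F-c)^2\,dP_\omega=0$. The invariant set $\{r_F\ne c\}$ is thus
$P_\omega$-null, and $\mu_\omega$-null by (\ref{eq.null}).
Theorem~\ref{t.birkhoff} now yields
$\mu_\omega(F\cap I)=c\,\mu_\omega(I)$ for all $I\in\cI$, and the case
$I=\Omega$ shows that $c=\mu_\omega(F)$. For fixed $I\in\cI$, the
equation
\[
\mu_\omega(B\cap I)=\mu_\omega(B)\,\mu_\omega(I)
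\]
therefore holds for all $B\in\cF$, and by (M2) for all $B\in\cB$. The
choice $B=I$ gives $\mu_\omega(I)\in\{0,1\}$. So $\mu_\omega$ is
ergodic, and by (\ref{eq.null}), applied to $I$ and to its complement,
so is $P_\omega$.

\paragraph{$P_\omega$ is AMS.}
Let $B\in\cB$ be arbitrary. The set on which $A_n\ind_B$ fails to
converge to $\mu_\omega(B)$ is invariant. It is $\mu_\omega$-null by
theorem~\ref{t.birkhoff}, hence $P_\omega$-null by (\ref{eq.null}). By
bounded convergence,
\[
\frac1n\sum_{t=0}^{n-1}P_\omega(T^{-t}B)=\int A_n\ind_B\,dP_\omega
\;\underset{n\to\infty}{\longrightarrow}\;\mu_\omega(B).
\]
Thus $P_\omega$ is AMS with stationary mean $\mu_\omega$, and
theorem~\ref{t.main} is proved.\qed

\section{Discussion}
\label{sec.discussion}

The difficulty in theorem~\ref{t.main} is that (\ref{eq.ams}) must be
established for uncountably many events outside one exceptional set of
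$\omega$. Checking it on a generating field is not enough. For example,
the point mass at a normal one-sided binary sequence satisfies
(\ref{eq.ams}) on all cylinder sets, with the fair coin measure as the
limit, but not on the countable set formed by the shifts of that
sequence. In the proof above, this difficulty is resolved by
(\ref{eq.inv}). That identity has no exceptional set, so the single
condition (E1) controls all invariant events at once.

The proof also identifies the stationary means of the components. Since
$P=\bar P$ on $\cI$, equation (\ref{eq.mix}) can be read as
\[
\int_I\mu_\omega(B)\,d\bar P(\omega)=\bar P(B\cap I).
\]
Hence the measures $\mu_\omega$, $\omega\in E$, are the conditional
probabilities of $\bar P$ given $\cI$. This recovers the fact, shown in
\cite{Schoenhuth08}, that the stationary means of the components are
the components of the stationary mean. If $P$ is itself stationary,
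then (M3) and (M2) give $P_\omega=\mu_\omega$ for $P$-almost all
$\omega$, which is the classical decomposition into stationary ergodic
measures.

Finally, the argument of \cite{Schoenhuth08} shows that the averages of
the shifts of $P_\omega$ converge uniformly over $\cB$. This is a
property of every AMS measure. It therefore follows afterwards, for all
$\omega\in E$, from proposition~\ref{p.uniform} below.

\appendix

\section{Uniform Convergence to the Stationary Mean}
\label{app.uniform}

The next statement is Lemma~1 of \cite{Schoenhuth08}. For one-sided
sources it is also a consequence of the theory of shift-coupling
\cite{Aldous93}. We derive it by the weak compactness argument familiar
from mean ergodic theorems.

\begin{proposition}\label{p.uniform}
For an AMS probability measure $P$ on any measurable space, the
convergence in (\ref{eq.ams}) is uniform in $B\in\cB$.
\end{proposition}

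\begin{proof}
Suppose not. Since $\int A_n\ind_B\,d\bar P=\bar P(B)$, there are then
$\varepsilon>0$, integers $n_k\to\infty$ and events $B_k$ such that the
functions $g_k:=A_{n_k}\ind_{B_k}$ satisfy
\begin{equation}\label{eq.gap}
\Big|\int g_k\,dP-\int g_k\,d\bar P\Big|\ge\varepsilon .
\end{equation}
Let $Q$ be given by (\ref{eq.Q}). After passing to a subsequence, the
$g_k$ converge weakly in the Hilbert space $L_2(Q)$ to a function $g$.
As $0\le g_k\le1$, we may take $0\le g\le1$. These bounds and the
density of $L_2(Q)$ in $L_1(Q)$ give $\int g_ku\,dQ\to\int gu\,dQ$ for
all $u\in L_1(Q)$. By (M1), $\int g_k\,d\nu\to\int g\,d\nu$ for every
probability measure $\nu\ll Q$, in particular for $\bar P$ and for each
$P\circ T^{-t}$.

From $|g_k\circ T^t-g_k|\le t/n_k$ we now obtain
$\int g\,d(P\circ T^{-t})=\int g\,dP$ for all $t$. Uniform
approximation by simple functions extends (\ref{eq.ams}) to bounded
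measurable functions, so
\[
\int g\,d\bar P
=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\int g\,d(P\circ T^{-t})
=\int g\,dP .
\]
The left-hand side of (\ref{eq.gap}) thus tends to $0$, a
contradiction.\qed
\end{proof}

\end{document}
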